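# A Short Proof of Asymptotic Normality for Distributed Expectile Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Hu, Li and Wu studied a surrogate-loss estimator for linear expectile regression on distributed data. We give an elementary proof of its asymptotic normality for a fixed dimension and number of machines. The estimation error solves an exact linear equation whose matrix lies between two weighted Gram matrices, so the law of large numbers and the central limit theorem suffice. We assume i.i.d. errors with finite variance and no atom at zero, Gram matrices with a common positive definite limit, and an interior parameter. For i.i.d. covariates, the scores must also have finite variance. Every root-$n$ consistent initial estimator then gives the oracle limit. For a nonrandom initial value and a fixed design, we recover the published covariance when its constants are well defined and the score is asymptotically centered. For i.i.d. covariates that covariance can be wrong, and we correct it.

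**INDEX TERMS** Expectile regression, surrogate loss, distributed estimation, asymptotic normality.

## I. INTRODUCTION

When a data set is spread over several machines, an estimator must be computed from the short messages that they exchange. One approach is to average local estimates [1]. Another is to minimize the loss on one machine after correcting its gradient with those of the others, as in Shamir et al. [2] and Jordan et al. [3]. The theory in [3] and in Fan et al. [4] concerns twice differentiable losses.

The expectile loss of Newey and Powell [5],

$$\phi_\tau(t)=|\tau-I(t<0)|\,t^2,\qquad 0<\tau<1,$$

has no second derivative at zero unless $\tau=1/2$. Asymptotic theory for this loss often assumes an error density, as in [5] and in recent work on streaming data [6]. For sample expectiles, Holzmann and Klar [7] showed that the relevant condition is the absence of an atom at the expectile.

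Hu, Li and Wu [8] applied the surrogate method to expectile regression. Their consistency proof uses a uniform law of large numbers [9] and a theorem on estimating equations [10]. Their main result is asymptotic normality. Its proof combines a quadratic expansion from Zhao and Zhang [11], a limit theorem for minimizers of convex processes [12], and a block covariance calculation. This convexity method, developed in Hjort and Pollard [13], is the simplest earlier route that we know. Written out in full, it requires a remainder estimate, a passage from pointwise to uniform convergence, and a comparison of minimizers.

We replace these three steps by one observation: the slope of $\phi_\tau'$ is monotone. If no residual moves by more than $\delta$, the secant matrix of the gradient lies between the weighted Gram matrices obtained by shifting every error by $-\delta$ and by $\delta$. These two matrices do not involve the estimator, and the ordinary law of large numbers applies to them. The same observation handles an initial estimator computed from the data.

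Several ingredients are familiar. Linearizing an estimating equation with an averaged Hessian is classical; see [3], [4], [14] for related arguments with smooth losses. Quadratic bounds for $\phi_\tau$ are used by Gu and Zou [15]. Holzmann and Klar [7] exploit the fact that only small errors can change sign, and monotone bracketing is the device of the Glivenko–Cantelli theorem. Our contribution is to combine these into a direct proof.

The normality theorem of [8] is false if read without restrictions, so it cannot be proved in that form. We prove its formula for fixed designs under the centering and constant variances used in its original proof. We also prove the corrected formula for random designs and the oracle limit for both. We add two conditions, an interior parameter and no atom at zero, and neither can be dropped.

Section II defines the estimator and Section III states the results. Section IV examines the conditions, and Section V offers closing remarks. The proofs are in the Appendix.

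## II. SURROGATE EXPECTILE REGRESSION

Fix $\tau$, the dimension $p$ and the number of machines $K$. Let $N=nK$ with $n\to\infty$. Machine $k$ holds the first $n$ terms of a sequence $(x_{ki},y_{ki})_{i\ge1}$, where

$$y_{ki}=x_{ki}^T\beta_0+\epsilon_{ki}.$$

We call the design *fixed* if the $x_{ki}$ are nonrandom, and *random* if the pairs $(x_{ki},\epsilon_{ki})$ are i.i.d. copies of a pair $(x,\epsilon)$. In the second case $\epsilon$ may depend on $x$. The normality theorem of [8] can be read in either way, and we treat both.

The local and global losses are

$$L_k(\beta)=\frac1n\sum_{i=1}^n\phi_\tau(y_{ki}-x_{ki}^T\beta),\qquad L_N=\frac1K\sum_{k=1}^K L_k.$$

Given an initial estimator $b$, written $\beta^0$ in [8], the surrogate loss is

$$L(\beta)=L_1(\beta)+\langle\nabla L_N(b)-\nabla L_1(b),\beta\rangle .$$

Let $\hat\beta$ be a measurable minimizer of $L$ over a closed set $\mathcal B\subseteq\mathbb R^p$ containing $\beta_0$. We write

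$$d=b-\beta_0,\qquad T=-\nabla L(\beta_0),$$

and call $T$ the score.

## III. ASYMPTOTIC ANALYSIS

Put $m=\min(\tau,1-\tau)$ and

$$w(t)=2|\tau-I(t<0)|,\qquad \psi(t)=\phi_\tau'(t)=\int_0^t w(s)\,ds.$$

The function $w$ is monotone and satisfies $2m\le w\le2$. Define

$$S_k=\frac1n\sum_{i=1}^n x_{ki}x_{ki}^T,\qquad \bar\epsilon_{ki}=\epsilon_{ki}-x_{ki}^Td,\qquad \Delta_{ki}=\psi(\bar\epsilon_{ki})-\psi(\epsilon_{ki}).$$

Subscripts are omitted for a generic observation. The norm is Euclidean, and $\preceq$ is the positive semidefinite order. The constants of [8] are

$$g=\tfrac12E\,w(\epsilon),\qquad c=\tfrac14E\,\psi(\epsilon)^2,\qquad \alpha(K,\tau)=4Kc+(K-1)A+(2-2K)B,$$

where, for nonrandom $b$, $A=\operatorname{Var}\psi(\bar\epsilon)$ and $B=\operatorname{Cov}(\psi(\epsilon),\psi(\bar\epsilon))$.

For a fixed design, set $J=2g\Sigma$ and $\Gamma=4c\Sigma$, with $\Sigma$ as in (A2) below. For a random design, set

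$$J=E[w(\epsilon)xx^T],\qquad \Gamma=E[\psi(\epsilon)^2xx^T].$$

The definitions agree when $\epsilon$ is independent of $x$. We use the following conditions.

**(A1)** The errors are i.i.d., $E\epsilon^2<\infty$, and their conditional $\tau$-expectile is zero, that is, $E[\psi(\epsilon_{ki})\mid x_{ki}]=0$.

**(A2)** For each $k$, $S_k\to\Sigma$ (almost surely in a random design), where $\Sigma$ is positive definite.

**(A3)** The point $\beta_0$ is interior to $\mathcal B$. If $\tau\ne1/2$, then $P(\epsilon=0)=0$.

Conditions (A1) and (A2) are (C4) and (C5) of [8], with $c$ finite. In a random design, (A2) says that $E[xx^T]=\Sigma$ is finite and positive definite. In both designs $J\succeq2m\Sigma$, so $J$ is invertible. Condition (A3) is examined in Section IV.

**Theorem 1 (Consistency of $\hat\beta$):** Assume (A1) and (A2). For either design and any $b$, whenever $S_1$ is nonsingular,

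$$\|\hat\beta-\beta_0\|\le\frac{\|T\|}{m\,\lambda_{\min}(S_1)}.\tag{1}$$

In a random design, $\hat\beta\xrightarrow{P}\beta_0$ for every initial estimator $b=O_p(1)$.

**Theorem 2 (Asymptotic Normality of $\hat\beta$):** Assume (A1)–(A3). For either design and any $b$, if one of $T$ and $\hat\beta-\beta_0$ is $O_p(N^{-1/2})$, then so is the other, and

$$\hat\beta-\beta_0=J^{-1}T+o_p(N^{-1/2}).\tag{2}$$

Moreover, $\sqrt N(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,V)$ in each of the following cases.

(a) The design is fixed, $b$ is a fixed vector, $A$ and $B$ are the same for all observations, and $\sqrt N\,ET\to0$. Then

$$V=\frac{\alpha(K,\tau)}{4g^2}\,\Sigma^{-1}.\tag{3}$$

(b) The design is random, $b$ is a fixed vector, and $x\psi(\epsilon)$ and $x\Delta$ are square integrable. Then

$$V=J^{-1}\big[\Gamma+(K-1)\operatorname{Var}(x\Delta)\big]J^{-1}.\tag{4}$$

(c) The initial estimator satisfies $b=\beta_0+O_p(n^{-1/2})$ and, if the design is random, $x\psi(\epsilon)$ is square integrable. Then $V=J^{-1}\Gamma J^{-1}$. For a fixed design, or for $\epsilon$ independent of $x$, this is $(c/g^2)\Sigma^{-1}$.

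**Remark 1:** Theorem 1 covers the consistency theorem of [8], whose proof takes i.i.d. data and $b$ in a compact set. Formula (3) is the conclusion of [8, Theorem 2]. The requirement on $A$ and $B$ makes $\alpha(K,\tau)$ a single number, and the proof in [8] takes $ET=0$. Case (c) is the oracle limit of [8, Remark 2].

**Remark 2:** In case (c), $b$ may depend on the data in any way. It may be the minimizer of $L_1$, which is root-$n$ consistent by the case $K=1$, $b=\beta_0$. It may also be the output of a first round in case (a) or (b). Under those assumptions, two rounds attain the oracle limit.

## IV. ANALYSIS OF THE CONDITIONS

This section is not used in the proofs. In the examples, $p=1$, $\mathcal B=[\beta_0-1,\beta_0+1]$, and (A1) and (A2) hold.

*The covariance in a random design.* Since $\operatorname{Var}\Delta=A-2B+4c$, we have

$$\alpha(K,\tau)=4c+(K-1)\operatorname{Var}\Delta.\tag{5}$$

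Thus, for $K\ge2$ and $\epsilon$ independent of $x$, formulas (3) and (4) agree exactly when $\operatorname{Var}(x\Delta)=\operatorname{Var}(\Delta)\Sigma$. This can fail. Take $\tau=1/2$, $d\ne0$, standard normal errors, and an independent covariate with $Ex=0$, $Ex^2=1$ and $Ex^4<\infty$. Then $\Delta=-xd$, so (3) gives $1+(K-1)d^2$, whereas the limiting variance is

$$1+(K-1)d^2(Ex^4-1).$$

For $x=\pm1$ this can be checked directly. All local losses have second derivative one, so $L-L_N$ is constant. Hence $\hat\beta$ is the pooled least squares estimator, with limiting variance $1$ for every $b$.

*Condition (A3).* Take $K=1$, $x\equiv1$, $\tau\ne1/2$, and nondegenerate errors with an atom at zero. With probability tending to one, $\hat\beta$ is the sample expectile. By [7, Theorem 7], its normalized error converges to $\sigma_1W I(W>0)+\sigma_2W I(W<0)$, where $W$ is a nondegenerate centered normal variable and $\sigma_1\ne\sigma_2$. This law is not normal. Likewise, if $\beta_0$ were an endpoint of $\mathcal B$, the estimation error would have only one sign.

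*Centering and the initial rate.* Take $K=2$, $\tau=1/2$, standard normal errors, $x_{1i}=1$ and $x_{2i}=(1+i^{-1/4})^{1/2}$. Then $A=B=1$ and $S_2-S_1\sim\frac43n^{-1/4}$. With probability tending to one,

$$\hat\beta-\beta_0=T=-\tfrac12(S_2-S_1)d+O_p(n^{-1/2}).$$

Hence $\sqrt N|\hat\beta-\beta_0|\to\infty$ in probability, both for fixed $d\neq0$ and for $d=n^{-1/8}$. The centering in (a) cannot be omitted, and consistency of $b$ alone would not suffice in (c).

*The moments in (b).* For $K\ge2$ these are necessary for a root-$N$ rate. That rate forces $T=O_p(n^{-1/2})$ by Theorem 2. An average of $n$ i.i.d. vectors has this order only if its terms are square integrable [16, Sec. 10.1]. By (10) below and independence across machines, both $x\psi(\epsilon)+x\Delta$ and $x\psi(\epsilon)-(K-1)x\Delta$ are then square integrable. So are $x\psi(\epsilon)$ and $x\Delta$.

## V. DISCUSSION

The proof rests on two properties of the weight $w$. Its positive lower bound gives the rate of convergence, and its monotonicity identifies the limit of the secant matrix. No error density, bounded covariates or compact parameter space is needed.

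Formula (4) also describes the cost of a poor initial value: it adds a covariance term proportional to $K-1$, which a second round removes. We have kept $K$ and $p$ fixed, as in [8], and have considered exact minimizers. Letting $K$ or $p$ grow would require a quantitative version of the lemma below.

## APPENDIX: PROOFS OF THE THEOREMS

Define the secant matrix

$$H_k(u)=\frac1n\sum_{i=1}^n\left[\int_0^1w(\epsilon_{ki}-s\,x_{ki}^Tu)\,ds\right]x_{ki}x_{ki}^T\;\succeq\;2mS_k .$$

Since $\psi(e)-\psi(e-t)=t\int_0^1w(e-st)\,ds$, we have the exact identities

$$\nabla L_k(\beta_0+u)-\nabla L_k(\beta_0)=H_k(u)u,\qquad \nabla L(\beta_0+u)=H_1(u)u-T.\tag{6}$$

Write $\hat u=\hat\beta-\beta_0$.

**Proof of Theorem 1:** Integrating (6) along the segment from $0$ to $u$ gives

$$L(\beta_0+u)-L(\beta_0)\ge m\,u^TS_1u-\|T\|\,\|u\|.$$

For nonsingular $S_1$, a minimizer therefore exists. The left side is nonpositive at $u=\hat u$, which proves (1).

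In a random design, write $T=-\nabla L_1(\beta_0)+F_n(b)$, where $F_n=\nabla L_1-\nabla L_N$. The summands of the gradients are integrable by the Cauchy–Schwarz inequality. By the strong law, almost surely $\nabla L_1(\beta_0)\to0$ and $F_n\to0$ at every rational point. The Lipschitz constant of $F_n$ is at most $4\max_k\operatorname{tr}S_k$, which is bounded in $n$. Hence $F_n\to0$ uniformly on bounded sets. Thus $T\xrightarrow{P}0$, and (1) gives consistency. ∎

**Lemma:** Assume (A1)–(A3). For any random vectors $u_n=O_p(n^{-1/2})$ and each $k$, $H_k(u_n)\xrightarrow{P}J$.

**Proof:** Taking successive differences of the partial sums in (A2) gives $\|x_{kn}\|^2/n\to0$. Hence

$$r_n=n^{-1/2}\max_{k\le K,\ i\le n}\|x_{ki}\|\to0,\tag{7}$$

and $\max_i|x_{ki}^Tu_n|\le r_n\sqrt n\,\|u_n\|\xrightarrow{P}0$.

For each fixed $t$,

$$G_k(t):=\frac1n\sum_{i=1}^nw(\epsilon_{ki}+t)\,x_{ki}x_{ki}^T\xrightarrow{P}G(t).\tag{8}$$

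In a random design, this is the law of large numbers with $G(t)=E[w(\epsilon+t)xx^T]$. In a fixed design, it holds with $G(t)=E[w(\epsilon+t)]\Sigma$, because each entry has variance at most $4r_n^2\operatorname{tr}S_k\to0$.

Fix $\delta>0$. If $\tau\ge1/2$, then $w$ is nondecreasing, so with probability tending to one

$$G_k(-\delta)\preceq H_k(u_n)\preceq G_k(\delta).\tag{9}$$

If $\tau<1/2$, the order is reversed. By (A3) and dominated convergence, $G(\pm\delta)\to G(0)=J$ as $\delta\downarrow0$. Together with (8) and (9), this proves the lemma. ∎

**Proof of Theorem 2:** If $T=O_p(N^{-1/2})$, then $\hat u=O_p(N^{-1/2})$ by (1). Whenever $\hat u$ has this order, $\hat\beta$ is interior to $\mathcal B$ with probability tending to one. On that event $\nabla L(\hat\beta)=0$, so (6) and the lemma give

$$T=H_1(\hat u)\hat u=(J+o_p(1))\hat u .$$

This proves the first assertion and (2). By Slutsky's theorem, it remains to find the limit law of $\sqrt N\,T$.

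Put $a_1=1-K$ and $a_k=1$ for $k\ge2$. Then $\nabla L_N-\nabla L_1=K^{-1}\sum_ka_k\nabla L_k$, and the definition of $T$ becomes

$$T=\frac1N\sum_{k,i}x_{ki}\zeta_{ki},\qquad \zeta_{ki}=\psi(\epsilon_{ki})+a_k\Delta_{ki}.\tag{10}$$

Since $\sum_ka_k=0$ and $\sum_ka_k^2=K(K-1)$, any square integrable $U$ and $D$ satisfy

$$\frac1K\sum_k\operatorname{Var}(U+a_kD)=\operatorname{Var}U+(K-1)\operatorname{Var}D.\tag{11}$$

*Case (a).* The $\zeta_{ki}$ are independent, and the covariance matrix of $(\psi(\epsilon_{ki}),\Delta_{ki})$ is the same for all observations. By (11) and (5),

$$N\operatorname{Var}T=\frac1K\sum_k\operatorname{Var}(\zeta_{k1})S_k\to\alpha(K,\tau)\Sigma.$$

Each $\zeta_{ki}$ is a $4K$-Lipschitz function of $\epsilon_{ki}$. Thus $|\zeta_{ki}-E\zeta_{ki}|$ is bounded by a copy of $Y=4K(|\epsilon|+E|\epsilon|)$. For $\eta>0$, the Lindeberg sum of $\sqrt N(T-ET)$ at level $\eta$ is therefore at most

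$$\Big(\max_k\operatorname{tr}S_k\Big)\,E\big[Y^2I(r_nY>\eta)\big],$$

which tends to zero by (7). Since $\sqrt N\,ET\to0$, the Lindeberg–Feller theorem gives $\sqrt N\,T\xrightarrow{d}\mathcal N(0,\alpha(K,\tau)\Sigma)$. With $J=2g\Sigma$, this yields (3).

*Case (b).* The $K$ machines contribute independent i.i.d. sums to (10). Their terms have means $a_kE[x\Delta]$, which cancel across machines. The central limit theorem and (11), with $U=x\psi(\epsilon)$ and $D=x\Delta$, give

$$\sqrt N\,T\xrightarrow{d}\mathcal N\big(0,\ \Gamma+(K-1)\operatorname{Var}(x\Delta)\big).$$

This yields (4).

*Case (c).* Let $T_0=-\nabla L_N(\beta_0)$, the score for the initial value $\beta_0$. For that value $\Delta_{ki}=0$ and $ET_0=0$, so the preceding cases give $\sqrt N\,T_0\xrightarrow{d}\mathcal N(0,\Gamma)$. By (6), the lemma, and $\sum_ka_k=0$,

$$T-T_0=-\frac1K\sum_ka_kH_k(d)\,d=-\frac1K\sum_ka_k\big(H_k(d)-J\big)d=o_p(n^{-1/2}).$$

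Hence $\sqrt N\,T\xrightarrow{d}\mathcal N(0,\Gamma)$, and $V=J^{-1}\Gamma J^{-1}$. ∎
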